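# In-Context Reinforcement Learning Provably Emerges from Tasks That Are Exponentially Hard Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context reinforcement learning (ICRL), a network pretrained on many tasks solves a new task in its forward pass. Learning such a general algorithm appears more demanding than learning one task. We prove that it can be exponentially easier. We give a family of policy evaluation tasks with $n$-dimensional states, and study a looped linear Transformer with a trainable nonlinear state embedding. From a random initialization, temporal difference (TD) pretraining on polynomially many tasks finds both the correct state features and the weights of in-context TD in polynomial time, at every depth $2\le L<n$. On any single environment of the family, noisy gradient training of any network needs $e^{\Omega(n)}$ steps to improve appreciably on predicting zero, even when the transition kernel is given. Monte Carlo pretraining on the whole family fails in the same way, although the same weights nearly minimize its loss. In this family, ICRL emerges from the combination of bootstrapping and diverse dynamics, and neither suffices alone.

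## 1 Introduction

A reinforcement learning (RL) agent is usually trained for one task. In in-context RL (ICRL; Duan et al., 2016; Laskin et al., 2023), one network is trained on many tasks. It then adapts to a new task by reading a context, with its weights frozen. When the pretraining uses an ordinary RL algorithm, nothing tells the network which algorithm to run on that context.

Policy evaluation is the best understood case. Wang et al. (2025a) found that TD pretraining (Sutton, 1988) of a linear Transformer yields weights $\theta^{\rm TD}$ whose forward pass itself runs TD. Wang, Chandra and Zhang (2025b) proposed that such weights emerge because they minimize the pretraining loss. They proved that $\theta^{\rm TD}$ is a global minimizer for both TD and Monte Carlo (MC) pretraining in the limit of infinite depth. Their experiments led them to speculate that the two procedures converge to the same place.

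A minimizer need not be reachable, so two questions remain.

1. Why is a general algorithm within reach of pretraining, when it appears to be a harder target than the solution of one task?
2. Does it matter which RL algorithm does the pretraining?

We answer both for an explicit family of tasks. We keep the prompt and the attention layers of Wang et al. (2025b), but the network must learn the features of the query state. We make three contributions.

1. **(Emergence in Polynomial Time)** Multi-task TD converges from a random initialization to the true features and to $\theta^{\rm TD}$, at finite depth. Polynomially many tasks and transitions suffice (Theorem 1 and Corollary 1).
2. **(Hardness of Every Single Task)** On any one environment of the family, noisy gradient training needs exponentially many steps. This holds for every architecture and optimizer, and for TD, MC and model-based variants alike (Theorem 2). Training on polynomially many tasks together is thus exponentially faster than training on one of them.
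3. **(Hardness Without Bootstrapping)** Multi-task MC also needs exponentially many steps (Theorem 3). Minimizing the pretraining loss therefore does not by itself explain emergence, and the agreement of TD and MC does not extend to learned features.

| Steps needed | One environment | Many environments |
|---|---|---|
| MC | $e^{\Omega(n)}$ | $e^{\Omega(n)}$ |
| TD | $e^{\Omega(n)}$ | $\mathrm{poly}(n)$ |

The reason is that a TD target contains the network's own prediction at the next state. TD therefore trains the network to predict its own output from the context, even while the rewards give no usable signal. In one environment, a large group of wrong representations does this equally well. Across many environments, only the right one does.

## 2 Related Works

The minimizer analysis of Wang et al. (2025b) has been extended to chain of thought (Xie et al., 2026a) and to softmax attention (Xie et al., 2026b). Liang and Lai (2026) and Mo et al. (2026) prove local convergence to in-context control algorithms when the network imitates a teacher's updates. Zhao et al. (2026) study the recovery of TD weights with a fixed encoder. Theorem 1 starts from a random embedding and uses no teacher. For in-context regression, convergence of gradient flow was proved by Zhang et al. (2024) and Gatmiry et al. (2024). The TD update is not a gradient, so those arguments do not apply.

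Kim et al. (2024) observed that mixing function classes can speed up in-context learning, and Kwon et al. (2026) analyze such a speedup for linear attention. Collins et al. (2024) show that diverse labels drive feature learning in supervised multi-task training. In our family, diverse rewards provably do not help, whereas diverse dynamics do. We know of no earlier exponential separation between multi-task and single-task TD.

Cheikhi and Russo (2023) quantify the statistical benefits of TD over MC. Lyle et al. (2021) and Li et al. (2026) study how TD shapes features. Cornacchia et al. (2026) use differences along a random walk to learn juntas efficiently. These works exploit the temporal structure of one environment, which by Theorem 2 is insufficient here.

Our lower bounds use the symmetry and relative entropy method of Abbe and Sandon (2020) and Abbe and Boix-Adserà (2022), together with periodic targets as in Shamir (2018). Ahuja et al. (2022) showed that known mechanisms identify a representation up to their shared symmetries. We turn such a symmetry into a computational barrier, and prove that TD pretraining overcomes it.

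## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. Scalar functions act entrywise on vectors and matrices.

### 3.1 Policy Evaluation

A task is a Markov reward process with reward $R$, discount $\gamma\in(0,1)$ and stationary distribution $\mu$. Its value function is $v(s)=\mathbb E[\sum_{t\ge0}\gamma^tR(s_t)\mid s_0=s]$. A network $v_\theta$ receives a state and a prompt describing the task. The expected pretraining updates are

$$
\begin{aligned}
\Delta^{\rm TD}(\theta)&=\mathbb E\big[(R(s)+\gamma v_\theta(s')-v_\theta(s))\nabla v_\theta(s)\big],\\
\Delta^{\rm MC}(\theta)&=\mathbb E\big[(v(s)-v_\theta(s))\nabla v_\theta(s)\big].
\end{aligned}
$$

The expectations are over the task, $s\sim\mu$ and its successor $s'$. For functions of a task and a state, $\|\cdot\|$ is the corresponding $L^2$ norm. Thus $\|v-v_\theta\|^2$ is the mean square value error (MSVE).

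### 3.2 Linear Attention and Transformer

A looped linear Transformer maps $Z_0\in\mathbb R^{(2n+1)\times(n+1)}$ through

$$Z_{l+1}=Z_l+PZ_lM\,Z_l^\top QZ_l,\qquad M=\mathrm{diag}(I_n,0).$$

Its output $\mathrm{TF}_L(Z_0)$ is minus the bottom right entry of $Z_L$.

### 3.3 In-Context Temporal Difference Learning

Let $\phi$ be a feature map, and let $s^1,\dots,s^n$ be states with $\phi(s^i)=e_i$. In the prompt of Wang et al. (2025b), column $i$ stacks $\phi(s^i)$, $\gamma\mathbb E[\phi(s')\mid s^i]$ and $R(s^i)$. The last column stacks a query feature $\phi_q$ and zeros. We use

$$
P=\begin{bmatrix}0_{2n\times2n}&0\\0&1\end{bmatrix},\qquad
Q=\begin{bmatrix}-I_n&B^\top&0\\0&0_{n\times n}&0\\0&0&0\end{bmatrix},
$$

with a trainable matrix $B\in\mathbb R^{n\times n}$. At $B=0$ the Transformer ignores the transitions. At $B=I$ its weights are $\theta^{\rm TD}$. Each layer then performs one batch TD step, and the output converges as $L\to\infty$ to the true value on every $n$-state tabular task (Wang et al., 2025b, Theorem 1).

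## 4 Convergence of Multi-Task TD

Fix $\gamma,\rho\in(0,1)$ and let $\lambda=\gamma\rho$. Constants $c,C$ and those in $O(\cdot)$ depend only on $\gamma$ and $\rho$. All statements assume that $n$ is sufficiently large in terms of these two numbers.

**The tasks.** States lie in $\mathbb R^n$, and $\mu=\mathcal N(0,I)$. All tasks share an unknown orthogonal matrix $U$ and the features

$$
\phi(s)=\sigma(U^\top s),\qquad
\sigma(z)=\frac{\sin(\sqrt n z)-\sqrt n\,e^{-n/2}z}{\sqrt{e^{-n}(\sinh n-n)}}.
$$

Up to an exponentially small correction, $\sigma(z)=\sqrt2\sin(\sqrt nz)$. For standard normal $z,z'$ with correlation $q$, we have $\mathbb E[\sin(\sqrt nz)\sin(\sqrt nz')]=e^{-n}\sinh(nq)$. It follows that

$$
\mathbb E[z\sigma(z')]=0,\qquad
\mathbb E[\sigma(z)\sigma(z')]=\kappa(q):=\frac{\sinh(nq)-nq}{\sinh n-n}.\tag{1}
$$

A *signed cycle* is a matrix $\Pi$ whose nonzero entries are $\Pi_{i,\varpi(i)}=\varsigma_i\in\{\pm1\}$, where $\varpi$ is an $n$-cycle. A task is a pair $(\Pi,r)$ with $\Pi$ a signed cycle and $r\in\{\pm n^{-1/2}\}^n$. We call $\Pi$ its *environment*.

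With probability $\rho$, the next state is $s'=U\Pi^\top U^\top s$. Otherwise it is drawn afresh from $\mu$. The reward is $R(s)=r^\top\phi(s)$. Since $\sigma$ is odd, $\mathbb E[\phi(s')\mid s]=\rho\Pi^\top\phi(s)$, and so

$$v(s)=\phi(s)^\top(I-\lambda\Pi)^{-1}r,\qquad \tfrac12\le\|v\|\le(1-\lambda)^{-1}.$$

Choose $z_0$ with $\sigma(z_0)=1$ and take $s^i=z_0Ue_i$. The prompt becomes

$$Z_0=\begin{bmatrix}I&\phi_q\\ \lambda\Pi^\top&0\\ r^\top&0\end{bmatrix},$$

whose context does not depend on $U$. In this section, tasks are uniformly distributed.

**The network.** The query passes through a gated residual layer,

$$\phi_q=\alpha Ws+\beta\sigma(Ws),\qquad(\alpha,\beta)=(\cos\psi,\sin\psi),$$

and $v_\theta(s)=\mathrm{TF}_L(Z_0)$ with $\theta=(W,B,\psi)$. The parameter space $\Theta$ requires the rows $w_i$ of $W\in\mathbb R^{n\times n}$ to be unit vectors, and $\|B\|_{\rm op}\le(1+1/\lambda)/2$. Gradients in $w_i$ are taken along the sphere. At the two points

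$$\theta^*_\pm=(\pm U^\top,\ I,\ \pm\pi/2),$$

the embedding equals $\phi$ and the attention weights equal $\theta^{\rm TD}$.

**The pretraining.** We initialize $B=0$ and $\psi=0$, and draw the rows of $W$ independently and uniformly from the sphere. Let $\eta=n^{-10}$. Given an estimate $g_k$ of $\Delta^{\rm TD}(\theta_k)$, all parameters are updated simultaneously with constant step sizes:

$$
w_i\leftarrow\frac{w_i+hn\,g_k^{w_i}}{\|w_i+hn\,g_k^{w_i}\|},\qquad
B\leftarrow B+hn\eta^2g_k^B,\qquad
\psi\leftarrow\psi+h\eta^2g_k^\psi.\tag{2}
$$

If $B$ leaves its ball, it is projected back.

**Theorem 1.** *There is an absolute constant $a$ such that the following holds for every $U$ and every depth $2\le L<n$. Let $\varepsilon\in(0,1)$ and $0<h\le\delta:=\varepsilon n^{-a}$. With probability $1-O(n^{-0.1})$ over the initialization, there is $\theta^*\in\{\theta_+^*,\theta_-^*\}$ such that every run of (2) with $\|g_k-\Delta^{\rm TD}(\theta_k)\|\le\delta$ for all $k<T$ satisfies*

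$$\|\theta_k-\theta^*\|\le\varepsilon\qquad\text{whenever}\qquad n^a\log(2/\varepsilon)/h\le k\le T.$$

The errors in $g_k$ may be adversarial, so the theorem covers sampling.

**Corollary 1.** *Draw a pool of $N$ tasks once. Let $g_k$ average the TD updates of $N'$ independent transitions, each from a uniform task of the pool with $s\sim\mu$. Optionally add $\mathcal N(0,\tau^2I)$ noise. There are $N,N',T,1/h$ and $1/\tau$, all polynomial in $n/\varepsilon$, such that with probability $1-O(n^{-0.1})$ we have $\min_\pm\|\theta_T-\theta_\pm^*\|\le\varepsilon$ and, for every task of the family,*

$$\sqrt{\mathrm{MSVE}}\le\varepsilon+\frac{\lambda^L}{1-\lambda}.$$

Three lemmas lead to these results. Replacing $s$ by $U^\top s$ and $W$ by $WU$ preserves the law of the initialization, so we take $U=I$ for the rest of this section. Define

$$
K=\sum_{l<L}(\lambda\Pi B)^l,\qquad H=KK^\top,\qquad
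f(q)=\alpha^2q+\beta^2\kappa(q),\qquad f_0(q)=\kappa(q)-q.
$$

Let $K'[D]$ be the derivative of $K$ in $B$ along $D$, and let $\mathrm{Proj}_i=I-w_iw_i^\top$. Write $F_i=n\Delta^{\rm TD}_{w_i}$, $F_B=n\Delta^{\rm TD}_B$ and $F_\psi=\Delta^{\rm TD}_\psi$.

**Lemma 1.** *We have $v_\theta(s)=\phi_q^\top Kr$. With expectations over $\Pi$,*

$$
\begin{aligned}
F_i&=\mathrm{Proj}_i\,\mathbb E\sum_j\Big[\beta K_{ij}\kappa'(W_{ij})e_j+H_{ij}\big(\lambda f'(w_i^\top\Pi w_j)\Pi w_j-f'(w_i^\top w_j)w_j\big)\Big],\\
\langle F_B,D\rangle&=\mathbb E\big\langle K'[D],\ \beta\kappa(W)+\big(\lambda f(W\Pi W^\top)-f(WW^\top)\big)K\big\rangle,\\
F_\psi&=\frac\alpha n\,\mathbb E\big\langle K,\ \kappa(W)+\beta\big(\lambda f_0(W\Pi W^\top)-f_0(WW^\top)\big)K\big\rangle.
\end{aligned}
$$

The proof is in Appendix A.2. Call a locally Lipschitz curve $\theta(t)$ a *$\xi$-solution* if, for almost every $t$ and all $i$,

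$$\|\dot w_i-F_i\|\le\xi,\qquad\|\eta^{-2}\dot B-F_B\|\le\xi,\qquad|\eta^{-2}\dot\psi-F_\psi|\le\xi.$$

**Lemma 2.** *Let $\xi\le\eta^3$. Suppose that $B(0)=0$, $\psi(0)=0$ and*

$$\|W(0)\|_{\rm op}\le4,\qquad\max_{i,j}|W_{ij}(0)|\le n^{-0.45},\qquad\operatorname{tr}W(0)\ge n^{-0.1}.\tag{3}$$

*Then at time $t_1=\log^2n/(\eta\lambda^2)$, every $\xi$-solution satisfies*

$$\max_i\|w_i-e_i\|\le n^{-0.8},\qquad\eta\le\psi\le1,\qquad\|B\|_{\rm op}\le C\eta\log^2n.$$

The proof is in Appendix A.3. This lemma contains the mechanism. Initially the network outputs the wrong, linear function $r^\top Ws$, and the reward terms in Lemma 1 are exponentially small. The TD target nevertheless asks the attention layers to predict $r^\top Ws'$. To leading order, an exact prediction requires $W\Pi^\top=B^\top\Pi^\top W$. For one $\Pi$, any $W$ that commutes with $\Pi$ will do. Averaged over $\Pi$, the update makes $\operatorname{tr}W$ and $\operatorname{tr}(BW)$ amplify each other until $W\approx I$. The rewards become visible only as this alignment nears completion.

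**Lemma 3.** *Under the hypotheses of Lemma 2, for all $t\ge t_1$,*

$$\|\theta(t)-\theta_+^*\|\le n^{31}\big(e^{-c\eta^2(t-t_1)}+\xi\big).$$

The proof is in Appendix A.4. In this phase the gate removes the linear path, and $B$ grows into the identity. Theorem 1 and Corollary 1 are proved in Appendix A.5.

## 5 Hardness Without Diversity or Bootstrapping

We use the noisy gradient model in a form that allows any network and optimizer. A learner knows the task distribution but not $U$. In each of $T$ rounds it chooses a vector-valued function $g(\Pi,r,s)$ with $\|g\|\le1$, using past answers and its own randomness. It receives

$$\mathbb E[g(\Pi,r,s)\,Y]+\mathcal N(0,\tau^2I).$$

There are two kinds of query.

- In a *reward query*, $Y=R(s)$.
- In a *$d$-step query*, $Y=\sum_{t<d}\gamma^tR(s_t)+\gamma^d\bar v(s_d)$ with $s_0=s$. The learner chooses $\bar v(\Pi,r,\cdot)$ subject to $\|\bar v\|\le V_{\max}$. The case $d=\infty$ is MC.

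At the end, the learner outputs any function $\hat v(\Pi,r,s)$.

For a network with $\|\nabla v_\theta\|\le G$, an expected MC update with noise $G\tau$ costs one $\infty$-step query, since $\mathbb E[v_\theta\nabla v_\theta]$ does not depend on $U$. If the transition kernel is known, every reward-free statistic of a trajectory can be computed exactly. Every statistic that is linear in the rewards becomes a reward query, by conditioning on the state at which each reward is collected. Reward queries with a known kernel thus cover TD with any trace, MC, residual gradient, gradient TD and any auxiliary loss on the dynamics.

**Theorem 2.** *Take any task distribution whose environments all commute with one signed cycle. This includes a single task, and a single environment with any distribution of $r$. Let $U$ be uniform on the orthogonal group. A learner that is told the transition kernels of these tasks and makes $T$ reward queries has*

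$$\mathbb E\|v-\hat v\|^2\ge\Big(1-\big(1+\sqrt T/\tau\big)e^{-n/40}\Big)\|v\|^2.$$

**Theorem 3.** *Take any task distribution, including the uniform one, and let $U$ be uniform. A learner that makes $T$ $d$-step queries has*

$$\mathbb E\|v-\hat v\|^2\ge\Big(1-\big(1+\sqrt T/\tau\big)\big(e^{-n/40}+\gamma^d(V_{\max}+\|v\|)\big)\Big)\|v\|^2.$$

Predicting zero has error $\|v\|^2$. Single-environment learning and multi-task MC therefore gain essentially nothing while $T/\tau^2\le e^{n/25}$. With polynomial resources, pretraining must moreover bootstrap within $O(\log n)$ steps.

The Transformer of Section 4 has polynomially bounded gradients, and the law of its error does not depend on $U$. For that network, the lower bounds hold for each $U$, even $U=I$. With the same initialization and the same inverse-polynomial noise, multi-task TD succeeds while single-task TD and multi-task MC fail. Yet $\theta^*_\pm$ has MSVE at most $\lambda^{2L}/(1-\lambda)^2$ on every task, so the obstacle is not the absence of a good minimizer.

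Both theorems rest on a large symmetry that a single environment cannot break.

**Lemma 4.** *For every signed cycle $\Pi_0$ there is a compact group $\mathcal T$ of orthogonal matrices with two properties.*

1. *Its elements commute with every matrix that commutes with $\Pi_0$.*
2. *Let $Y_O(\Pi,r,s)=y(\Pi,r)^\top\sigma(O^\top s)$ for any vector-valued $y$. For uniform $O\in\mathcal T$ and every fixed $g$,*

$$\mathbb E_O\big\|\mathbb E[gY_O]\big\|^2\le\Lambda\|g\|^2\,\mathbb E\|y\|^2,\qquad\Lambda:=3ne^{-n/16}.$$

The lemma is proved in Appendix A.6, and the theorems in Appendix A.7.

Theorem 2 cannot be extended to two arbitrary environments. If $\Pi_2$ is $\Pi_1$ with its first row negated, then $\Pi_2\Pi_1^\top=I-2e_1e_1^\top$. The two kernels reveal $\pm Ue_1$, and repeated application of the first kernel gives the other columns of $\pm U$.

## 6 Limitations and Future Works

Our results are a separation on a constructed family, and we do not claim that typical tasks behave this way. The attention is linear, and only its block $B$ is trained. The embedding uses the correct activation, and the context lists exact expected features. The analysis uses two step-size scales, and we have not optimized its large exponents. In particular, we do not know the smallest pool on which (2) succeeds.

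The lower bounds concern noisy expected updates that are linear in the rewards. They do not cover arbitrary computations on exact samples or classification losses on returns. Sampled contexts and control remain open.

## 7 Conclusion

We proved that multi-task TD can learn a general in-context algorithm in polynomial time from tasks that are each exponentially hard for noisy gradient training. Multi-task MC cannot, even though the same weights nearly minimize its loss. Bootstrapping makes the network predict its own output from the context, and diverse dynamics leave only the correct representation able to do so.

## A Proof of Theoretical Results

Error terms for vectors and matrices are measured in $\|\cdot\|$ unless stated otherwise. Differential inequalities hold almost everywhere.

### A.1 Basic Facts

**The kernel.** By (1), $\kappa$ is odd and $\kappa(1)=1$. Moreover,

$$
\begin{gathered}
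0\le\kappa'\le2n\ \text{ on }[-1,1],\qquad\kappa'\ge n/3\ \text{ on }[1-1/n,1],\\
\max\{|\kappa(q)|,\kappa'(q)\}\le e^{-n/3}|q|\ \text{ for }|q|\le\tfrac12.
\end{gathered}\tag{4}
$$

**Moments of a signed cycle.** For $0<l<n$, the matrix $\Pi^l$ has zero diagonal. Its nonzero entry in row $i$ is the product of the $l$ distinct signs on the arc of $\varpi$ that starts at $i$. Two such products are orthogonal unless the arcs coincide. Also, $\varpi^l(i)$ is uniform over the indices other than $i$. Hence $\mathbb E\Pi^l=0$ for $0<|l|<n$.

Let $X_o$ be the off-diagonal part of a matrix $X$, and let $\mathcal D(X)$ be the diagonal matrix with entries $\frac1{n-1}\sum_{j\ne i}X_{jj}$. For $0\le l,l'<n$ not both zero, the same observations give

$$
\mathbb E[\Pi X\Pi^\top]=\mathbb E[\Pi^\top X\Pi]=\mathcal D(X),\qquad
\mathbb E[\Pi^lX\Pi^{l'}]=\mathbf 1\{l=l'\}\frac{X_o^\top}{n-1}.\tag{5}
$$

**Smoothness.** On $\Theta$ we have $\lambda\|B\|_{\rm op}\le(1+\lambda)/2<1$. So $K$ and its first three derivatives in $B$ are $O(1)$ in operator norm, uniformly in $n$ and $L$. Each derivative is a sum of matrix products. The bounds therefore also hold when the output and one of the directions are measured in Frobenius norm.

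Finally, $|\sigma'|=O(\sqrt n)$ and $|\sigma''|=O(n)$. Thus $v_\theta(s)$ and its first two derivatives in $\theta$ are at most $\mathrm{poly}(n)(1+\|s\|)^2$, where the degree of the polynomial is absolute.

### A.2 Lemma 1

*Proof.* Only the last row of $Z_l$ changes with $l$. Write it as $(y_l^\top,y_l^q)$. Multiplying out one layer gives

$$y_{l+1}^\top=y_l^\top+y_l^\top(-I+\lambda B^\top\Pi^\top),\qquad y_{l+1}^q=y_l^q-y_l^\top\phi_q.$$

Hence $y_l=(\lambda\Pi B)^lr$ and $v_\theta=\phi_q^\top Kr$.

Let $\tilde\theta$ be a second parameter, and put $\tilde f(q)=\tilde\alpha\alpha q+\tilde\beta\beta\kappa(q)$. A reset contributes nothing to the expectation, since $v_\theta$ is odd in $s$. Using (1) and $\mathbb E[rr^\top]=I/n$,

$$
\begin{aligned}
&n\,\mathbb E\big[v_{\tilde\theta}(s)\big(R(s)+\gamma v_\theta(s')-v_\theta(s)\big)\big]\\
&\qquad=\mathbb E\big\langle\tilde K,\ \tilde\beta\kappa(\tilde W)+\big(\lambda\tilde f(\tilde W\Pi W^\top)-\tilde f(\tilde WW^\top)\big)K\big\rangle.
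\end{aligned}
$$

Differentiating in $\tilde\theta$ at $\tilde\theta=\theta$ gives the three formulas. ∎

### A.3 Lemma 2

*Proof.* Set $u=\eta\lambda^2t$, $\tilde B=B/\eta$ and $\chi=\psi/(\eta\lambda^2)$. Let $b_i$ be the columns of $\tilde B$. Put $x_i=W_{ii}$, $m=\frac1n\sum_ix_i$ and $u_1=\log^2n$. Primes on these variables denote derivatives in $u$.

**Step 1: reduced equations.** Suppose $\|B\|+|\psi|\le n\eta$, and expand Lemma 1 around $(B,\psi)=(0,0)$. We have $K'[D]=\lambda\Pi D$ there, and $H=I+\lambda(\Pi B+B^\top\Pi^\top)+O(\|B\|^2)$.

By (4), the second derivatives of $F_i$ in $(B,\psi)$ are $O(n^2)$. The first derivatives of $F_B$ and $F_\psi$ are $O(n)$. With $\mathbb E\Pi=0$ and (5), we get

$$
\begin{aligned}
F_i&=\mathrm{Proj}_i\Big[\psi\kappa'(x_i)e_i+\lambda^2\mathcal D(BW)e_i+\frac{\lambda^2W_oBe_i}{n-1}\Big]+O(n^4\eta^2),\\
F_B&=\lambda^2\mathcal D(W)W^\top+O(n^2\eta),\qquad F_\psi=\frac1n\sum_i\kappa(x_i)+O(n^2\eta).
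\end{aligned}
$$

Let $q_i=\mathcal D(\tilde BW)_{ii}$. Up to errors $O(n^{-5})$,

$$
\begin{gathered}
b_i'=\mathcal D(W)w_i,\qquad\chi'=\frac1{\lambda^4n}\sum_i\kappa(x_i),\\
w_i'=\mathrm{Proj}_i\Big[\big(q_i+\chi\kappa'(x_i)\big)e_i+\frac{W_ob_i}{n-1}\Big].
\end{gathered}\tag{6}
$$

In particular, $\|b_i'\|$ and $|\chi'|$ are $O(1)$. The supposition $\|B\|+|\psi|\le n\eta$ therefore persists on $[0,u_1]$.

**Step 2: a continuity argument.** Let $u^*\le u_1$ be the largest time up to which all of the following hold:

- (a) $\|W\|_{\rm op}\le\log n$;
- (b) $\min_ix_i\ge-2n^{-0.45}$;
- (c) $m\ge m(0)/2$ and $\max_i|x_i|\le n^{0.8}m$;
- (d) $\min_iq_i\ge-n^{-0.1}$.

By (3), $m(0)\ge n^{-1.1}$ and all four hold strictly at $u=0$. We show that they hold strictly on $[0,u^*]$, which forces $u^*=u_1$.

Let $p(u)=\int_0^um$, so $0\le p\le u_1$. By (c), the diagonal entries of $\mathcal D(W)$ are $m(1+O(n^{-0.2}))$. Thus

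$$b_i=\int_0^umw_i+O(n^{-0.2}p+n^{-4}).$$

By (b) and (4), $\chi\ge-O(n^{-5}u_1)$. Put $a_i=q_i+\max(\chi,0)\kappa'(x_i)$, so that $a_i\ge q_i$. Then (a) and (6) give

$$w_i'=a_i(e_i-x_iw_i)+O(n^{-0.9}p+n^{-3}).\tag{7}$$

Next, $(n-1)q_i=\sum_j\langle b_j,w_j\rangle-(\tilde BW)_{ii}$. The last term is at most $\|\tilde B\|\,\|W\|_{\rm op}\le\sqrt n(2p+n^{-3})\log n$ in absolute value. Therefore

$$q_i(u)=\int_0^um(\bar u)\,\frac1n\sum_j\langle w_j(\bar u),w_j(u)\rangle\,d\bar u+O(n^{-0.2}p+n^{-3}).\tag{8}$$

**Step 3: each row stays near a plane.** Let $y_i=w_i-x_ie_i$. By (7), $y_i'=-a_ix_iy_i+O(n^{-0.85})$.

We claim that $-a_ix_i\le n^{-0.1}$. For $x_i\ge0$ this follows from (d). For $x_i<0$ it follows from (b), since then $|a_i|=O(u_1)$ by (4) and (8). Variation of constants now gives

$$y_i(u)=c_i(u)y_i(0)+O(n^{-0.8}),\qquad0<c_i(u)\le2.$$

So $W=\mathrm{diag}(x_i)+\mathrm{diag}(c_i)W_o(0)+O(n^{-0.3})$. Hence $\|W\|_{\rm op}=O(1)$, which improves (a). Also,

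$$\langle w_j(\bar u),w_j(u)\rangle=x_j(\bar u)x_j(u)+\|y_j(\bar u)\|\,\|y_j(u)\|+O(n^{-0.8}).\tag{9}$$

By (b), this is at least $-O(n^{-0.45})$. Then (8) gives $q_i\ge-n^{-0.15}$, which improves (d).

**Step 4: escape.** Let $u_A$ be the first time at which $\max_ix_i=1/2$, or $u^*$ if there is none. On $[0,u_A]$, the quantity (9) lies in $[0.74,1]$, and $a_i-q_i$ is exponentially small. By (7) and (8),

$$p/2-O(n^{-3})\le x_i'\le2p+O(n^{-3}).$$

With $J(u)=\int_0^up$, this gives

$$J/2-n^{-2}\le x_i(u)-x_i(0)\le2J+n^{-2}.\tag{10}$$

Thus $x_i\ge-n^{-0.45}-n^{-2}$ and $m\ge0.9\,m(0)+J/2$. Also $|x_i|\le2n^{-0.45}+2J=O(n^{0.65}m)$. This improves (b) and (c) on $[0,u_A]$.

Since $J''=m$ and $J(0)=J'(0)=0$, we have

$$J(u)\ge1.8\,m(0)\big(\cosh(u/\sqrt2)-1\big).$$

But (10) gives $J\le2$, so $u_A=O(\log n)$. As (a)–(d) hold strictly up to $u_A<u_1$, some $x_i$ does reach $1/2$ at $u_A$. By (10), every $x_i(u_A)$ is then at least $1/8-o(1)$.

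**Step 5: alignment.** On $[u_A,u^*]$, equation (7) and Step 3 give $x_i'\ge-2n^{-0.15}$. So $x_i\ge0.1$ for all $i$. This improves (b) and (c), and hence $u^*=u_1$.

By (8) and (9), $q_i(u)\ge10^{-3}(u-u_A)-o(1)$. Thus $a_i\ge1$ for $u\ge u_A+1001$. From then on, (7) and $1-x_i^2\ge\|w_i-e_i\|^2/2$ give

$$\|w_i-e_i\|'\le-\tfrac12\|w_i-e_i\|+O(n^{-0.85}).$$

Hence $\|w_i-e_i\|\le n^{-0.8}$ on $[u_1/2,u_1]$, and $\kappa(x_i)\ge1/2$ there. Integrating (6) yields $\eta\le\psi\le C\eta u_1$ at $u_1$. Since $\|W\|_{\rm op}=O(1)$ throughout, it also yields $\|B\|_{\rm op}\le C\eta u_1$. ∎

### A.4 Lemma 3

*Proof.* Let $\vartheta=\max_i\|w_i-e_i\|$, and let $c_0>0$ be a sufficiently small constant. In Steps 1 and 2 we assume

$$\vartheta\le n^{-3/4},\qquad B=bI+D,\qquad b\in[0,1],\qquad\|D\|_{\rm op}\le c_0.$$

**Step 1: the worst row improves.** Suppose $\beta\ge0$, and let $i$ attain the maximum in $\vartheta$. Put $t_i=\mathrm{Proj}_ie_i$. Then $\|t_i\|\le\vartheta$ and $\vartheta^2/2\le\langle t_i,e_i\rangle\le\vartheta^2$. Using $f'=\alpha^2+\beta^2\kappa'$, we split $\langle e_i,F_i\rangle$ into three parts.

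*The reward part.* At $B=bI$ we have $K_{ii}=1$, so $K_{ii}\ge1/2$ if $c_0$ is small. By (4), the term $j=i$ contributes at least $n\beta\vartheta^2/12$. The other terms contribute $O(ne^{-n/3}\beta\vartheta^2)$.

*The $\alpha^2$ part.* Since $\mathbb E\Pi=0$ and $t_i\perp w_i$, this part is $\alpha^2$ times the inner product of $t_i$ with row $i$ of

$$\mathbb E\big[(H-I)W(\lambda\Pi^\top-I)\big].$$

At $(W,B)=(I,bI)$, this matrix is a multiple of $I$ of size $O(b)$. Moving to $(W,B)$ changes it by $O(\|D\|_{\rm op}+b\sqrt n\vartheta)$ in operator norm. The contribution is therefore $O(\vartheta\|D\|_{\rm op}+b\sqrt n\vartheta^2)$.

*The $\beta^2$ part.* The term involving $\kappa'(w_i^\top w_i)$ is orthogonal to $t_i$. With one exception, all other terms have an argument of $\kappa'$ at most $2\vartheta$ in absolute value. They total $O(ne^{-n/3}\beta^2\vartheta^2)$. The exception is the transition term with $j=\varpi(i)$. With $\hat w=\varsigma_i\Pi w_{\varpi(i)}$, it equals

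$$\lambda\beta^2\,\mathbb E\big[(H\Pi^\top)_{ii}\,\kappa'(w_i^\top\hat w)\,\langle t_i,\hat w\rangle\big].$$

The unit vector $\hat w$ is within $\vartheta$ of $e_i$, so

$$0\le\langle t_i,\hat w\rangle=W_{\varpi(i)\varpi(i)}-W_{ii}\,w_i^\top\hat w\le3\vartheta^2.$$

At $B=bI$, the matrix $H\Pi^\top$ is a nonnegative combination of powers $\Pi^l$ with $|l|<n$. Its diagonal is then nonnegative. Hence $(H\Pi^\top)_{ii}\ge-Cc_0$ in general, and the exceptional term is at least $-Cc_0n\beta\vartheta^2$.

We add the three parts and use $\|w_i-e_i\|^2/2=1-W_{ii}$. For small $c_0$, this gives

$$\dot\vartheta\le-\frac{n\beta}{24}\vartheta+Cb\sqrt n\,\vartheta+C\|D\|_{\rm op}+\xi.\tag{11}$$

**Step 2: the other updates near $W=I$.** The matrices $W$, $WW^\top$ and $W\Pi W^\top$ are within $3\sqrt n\vartheta$ of $I$, $I$ and $\Pi$, respectively. Where the target entry is $\pm1$, the entrywise error is at most $2\vartheta^2$. Elsewhere it is at most $2\vartheta$. By (4), their images under $\kappa$ are within

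$$4n^{3/2}\vartheta^2+2ne^{-n/3}\vartheta=O(n^{3/4}\vartheta)$$

of the same targets.

Let $\Gamma(B,\beta)$ be the value of $F_B$ at $W=I$. For every direction $X$,

$$\langle\Gamma(B,\beta),X\rangle=\mathbb E\big\langle K'[X],\ \beta I+(\lambda\Pi-I)K\big\rangle.$$

Lemma 1 and the smoothness of $K$ now give

$$\|F_B-\Gamma(B,\beta)\|\le Cn^{3/4}\vartheta,\qquad\|F_B\|_{\rm op}\le C.\tag{12}$$

Since $\operatorname{tr}K=n$ at $B=bI$, they also give

$$F_\psi=\big(1+O(c_0+n^{-1/2})\big)\cos\psi.\tag{13}$$

**Step 3: the attention dynamics.** At $B=bI$,

$$\beta I+(\lambda\Pi-I)K=(\beta-1)I+(1-b)\sum_{l=1}^{L-1}\lambda^lb^{l-1}\Pi^l+\lambda^Lb^{L-1}\Pi^L.$$

On polynomials in $\Pi$, the adjoint of $K'$ is multiplication by $\sum_{l=1}^{L-1}l\lambda^lb^{l-1}\Pi^{-l}$. Taking expectations,

$$\Gamma(bI,\beta)=(1-b)\sum_{l=1}^{L-1}l\lambda^{2l}b^{2l-2}\;I.\tag{14}$$

The Jacobian $\partial_B\Gamma$, as an operator for the Frobenius norm, has norm $O(1)$. It is $O(1)$-Lipschitz in $\beta$, and in $B$ measured in operator norm. At $(B,\beta)=(I,1)$,

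$$\langle X,\partial_B\Gamma[X]\rangle=\mathbb E\langle K''[X,X],(\lambda\Pi)^L\rangle-\mathbb E\langle K'[X],(I-\lambda\Pi)K'[X]\rangle.$$

Given $\varpi$, the entries of $K''[X,X]$ have degree less than $L$ in the signs. The nonzero entries of $\Pi^L$ are products of $L$ distinct signs. So the first expectation vanishes.

The second expectation is at least $(1-\lambda)\mathbb E\|K'[X]\|^2$. By (5),

$$\mathbb E[\Pi^\top K'[X]]=\sum_{\substack{l,l'\ge0\\l+l'\le L-2}}\lambda^{l+l'+1}\,\mathbb E[\Pi^lX\Pi^{l'}]=\lambda X+O(\|X\|/n).$$

Jensen's inequality gives $\mathbb E\|K'[X]\|^2\ge\lambda^2\|X\|^2/4$. Thus, for small $c_0$ and a constant $c_1\in(0,1]$,

$$\langle X,\partial_B\Gamma[X]\rangle\le-c_1\|X\|^2\quad\text{whenever }\|B-I\|_{\rm op}\le2c_0\text{ and }1-\beta\le c_0.\tag{15}$$

**Step 4: combining the estimates.** Use the slow time $u=\eta^2(t-t_1)$, with primes for derivatives in $u$. Let $b(u)$ solve $b'I=\Gamma(bI,\beta)$ with $b(0)=0$. By (14), $b$ does not depend on $\beta$, and

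$$0\le b\le\min(1,Cu),\qquad1-b\le e^{-\lambda^2u}.$$

Put $D=B-bI$, so that $\|D(0)\|\le n\eta$ by Lemma 2. We work up to the first time at which $\vartheta=n^{-3/4}$ or $\|D\|=c_0$, and show that there is no such time.

Let $\zeta=|\pi/2-\psi|$. By (13), $\zeta'\le-\zeta/4+\xi$ while $\zeta\le\pi/2$. Hence

$$\zeta(u)\le(\pi/2-\eta)e^{-u/4}+4\xi(1-e^{-u/4}).$$

It follows that $\beta=\cos\zeta\ge\beta_-(u):=c\min(1,\eta+u)$. In particular, $b\le C\beta_-$, so (11) becomes

$$\eta^2\vartheta'\le-\frac n{25}\beta_-\vartheta+C\|D\|_{\rm op}+\xi.\tag{16}$$

By Lemma 2 and (12),

$$\|D\|_{\rm op}\le\min(c_0,\ C\eta\log^2n+Cu)\le C\beta_-\log^2n.$$

The right side of (16) is therefore negative whenever $\vartheta\ge n^{-0.8}$. So $\vartheta\le n^{-0.8}$ throughout.

After a constant time $u_0$, both $1-b$ and $1-\beta$ are at most $c_0$. By (12) and (15),

$$\|D\|'\le\ell(u)\|D\|+C_1n^{3/4}\vartheta+\xi,$$

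where $\ell=C$ before $u_0$ and $\ell=-c_1$ afterwards. Define

$$V=\|D\|+25(C_1+1)\frac{\eta^2n^{-1/4}}{\beta_-}\,\vartheta.$$

The weight on $\vartheta$ is nonincreasing and less than $1$. Combining the last inequality with (16),

$$
\begin{aligned}
V'&\le\Big(\ell+\frac{Cn^{-1/4}}{\beta_-}\Big)\|D\|-n^{3/4}\vartheta+\frac{C\xi}\eta\\
&\le\Big(\ell+\frac{Cn^{-1/4}}{\beta_-}\Big)V+\frac{C\xi}\eta.
\end{aligned}
$$

We have $n^{-1/4}\int_0^1du/\beta_-=O(n^{-1/4}\log n)=o(1)$. So the coefficient of $V$ integrates over any interval $[\bar u,u]$ to at most $C-c_1(u-\bar u)/2$. Since $V(0)\le2n\eta$, Grönwall's inequality gives

$$V(u)\le C\big(n\eta\,e^{-c_1u/2}+\xi/\eta\big).$$

This is less than $c_0$, so the estimates hold for all time. Finally, $\vartheta\le C\eta^{-2}n^{1/4}V$ and

$$\|\theta-\theta_+^*\|\le\sqrt n\,\vartheta+\|D\|+\sqrt n(1-b)+\zeta.$$

Substituting $\eta=n^{-10}$ proves the lemma. ∎

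### A.5 Theorem 1 and Corollary 1

*Proof of Theorem 1.* The first two conditions in (3) fail with probability at most $e^{-n^c}$. This follows from the standard bounds on the norm of a Gaussian matrix and on the coordinates of a uniform unit vector.

The diagonal entries of $W(0)$ are independent and centered, with variance $1/n$ and third absolute moment $O(n^{-3/2})$. The Berry–Esseen theorem gives $|\operatorname{tr}W(0)|\ge n^{-0.1}$ with probability $1-O(n^{-0.1})$.

By Lemma 1, the expected dynamics are equivariant under $(W,B,\psi)\mapsto(-W,B,-\psi)$. This map exchanges $\theta_+^*$ and $\theta_-^*$. We may therefore assume that the trace is positive.

For $t\in[kh,(k+1)h]$, define $\theta(t)$ by applying (2) to $\theta_k$ with step $t-kh$. By Appendix A.1, $\Delta^{\rm TD}$ is bounded and Lipschitz on $\Theta$ with constants $\mathrm{poly}(n)$. So $\theta(t)$ is a $\xi$-solution with $\xi\le\mathrm{poly}(n)(h+\delta)$, as long as $B$ is not projected. The proofs of Lemmas 2 and 3 keep $\|B\|_{\rm op}\le1+c_0$, so the projection never occurs.

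For a large enough absolute constant $a$, we have $\xi\le\min(\eta^3,\varepsilon n^{-31}/2)$. Also $n^{31}e^{-c\eta^2(t-t_1)}\le\varepsilon/2$ for all $t\ge n^a\log(2/\varepsilon)$. Lemma 3 completes the proof. ∎

*Proof of Corollary 1.* Apply Theorem 1 with accuracy $\varepsilon/\mathrm{poly}(n)$, with $h=\delta$, and with the smallest admissible $T$. We bound the three sources of error in $g_k$.

1. The expected update of each task is bounded and Lipschitz with constants $\mathrm{poly}(n)$. Modulo $2\pi$ in $\psi$, the set $\Theta$ is a subset of $\mathbb R^{2n^2+1}$ of polynomial diameter. Hoeffding's inequality and a union bound over a net show that $N=\mathrm{poly}(n/\delta)$ makes the pool average uniformly $\delta/3$-close to $\Delta^{\rm TD}$, with probability $1-1/n$.
2. The update from one transition has second moment $\mathrm{poly}(n)$. By Chebyshev's inequality and a union bound, $N'=T\,\mathrm{poly}(n)/\delta^2$ makes all $T$ minibatch errors at most $\delta/3$, with probability $1-1/n$.
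3. The same argument bounds the Gaussian noise when $\tau$ is a small enough inverse polynomial.

For every task, $\|v_\theta-v_{\theta^*}\|\le\mathrm{poly}(n)\|\theta-\theta^*\|$. Moreover,

$$\|v-v_{\theta^*}\|=\|(\lambda\Pi)^L(I-\lambda\Pi)^{-1}r\|\le\frac{\lambda^L}{1-\lambda}.$$

The triangle inequality gives the claim. ∎

### A.6 Lemma 4

*Proof.* The characteristic polynomial of $\Pi_0$ is $x^n\pm1$, so its eigenvalues are distinct and have modulus one. Choose orthonormal complex eigenvectors $\omega_j$ that are real for real eigenvalues and conjugate for conjugate eigenvalues. Since $\Pi_0$ is a signed cycle, every entry of $\omega_j$ has modulus $n^{-1/2}$.

Let $\mathcal T$ consist of the matrices $O=\sum_j\zeta_j\omega_j\omega_j^*$ with $|\zeta_j|=1$. We require conjugate $\zeta_j$ for conjugate eigenvalues, and $\zeta_j=\pm1$ for real ones. These matrices are real and orthogonal. Any matrix that commutes with $\Pi_0$ is diagonal in the basis $(\omega_j)$, and so commutes with them. This proves the first property.

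For uniform $O\in\mathcal T$, each entry $O_{ij}$ is a sum of independent symmetric terms. A conjugate pair contributes a term bounded by $2/n$, and a real eigenvalue contributes one bounded by $1/n$. The squares of these bounds sum to at most $2/n$. Hoeffding's inequality gives $\Pr(|O_{ij}|>1/2)\le2e^{-n/16}$. By (4),

$$\mathbb E|\kappa(O_{ij})|\le3e^{-n/16}.$$

By (1), $\langle Y_O,Y_{O'}\rangle=\mathbb E[y^\top\kappa(O^\top O')y]$. For fixed $O$ and uniform $O'$, the matrix $O^\top O'$ is uniform. Hence

$$\mathbb E_{O'}|\langle Y_O,Y_{O'}\rangle|\le3e^{-n/16}\,\mathbb E\|y\|_1^2\le\Lambda\,\mathbb E\|y\|^2.$$

For scalar $g$, put $A_O=\langle g,Y_O\rangle$. The Cauchy–Schwarz inequality and $|A_OA_{O'}|\le(A_O^2+A_{O'}^2)/2$ give

$$
\begin{aligned}
(\mathbb E_OA_O^2)^2&=\langle g,\mathbb E_O[A_OY_O]\rangle^2\\
&\le\|g\|^2\,\mathbb E_{O,O'}\big[A_OA_{O'}\langle Y_O,Y_{O'}\rangle\big]\\
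&\le\|g\|^2\,\Lambda\,\mathbb E\|y\|^2\;\mathbb E_OA_O^2.
\end{aligned}
$$

Divide by $\mathbb E_OA_O^2$. For vector-valued $g$, sum over the coordinates. ∎

### A.7 Theorems 2 and 3

*Proof.* For Theorem 2, let $\Pi_0$ be the signed cycle in the statement. For Theorem 3, choose any signed cycle. Write $U=U_0O$, where $U_0$ is uniform on the orthogonal group and $O$ is independent and uniform on $\mathcal T$. Reveal $U_0$ to the learner, and change coordinates so that $U_0=I$.

In Theorem 2, $O\Pi O^\top=\Pi$ for every training environment. The transition kernels thus carry no information about $O$. In both theorems, the rewards and the values have the form $Y_O$ of Lemma 4, with $y=r$ and $y=(I-\lambda\Pi)^{-1}r$, respectively. We write $v_O$ for the value function.

Consider a null experiment in which every answer is pure $\mathcal N(0,\tau^2I)$ noise. Its transcript is independent of $O$. Let $M_k$ be the mean that the answer to its $k$-th query would have in the true experiment. By the chain rule, the relative entropy of the null transcript with respect to the true one, given $O$, is

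$$\frac1{2\tau^2}\sum_{k\le T}\mathbb E_{\rm null}\|M_k\|^2.$$

For a reward query, Lemma 4 gives $(\mathbb E\|M_k\|^2)^{1/2}\le\sqrt\Lambda$, where the expectation is over $O$ and the null transcript.

For a $d$-step query, the conditional mean of the target given the task and $s_0$ is

$$v_O(s_0)+\gamma^d\,\mathbb E[(\bar v-v_O)(s_d)\mid s_0].$$

Lemma 4, the Cauchy–Schwarz inequality and stationarity give

$$(\mathbb E\|M_k\|^2)^{1/2}\le\sqrt\Lambda\,\|v\|+\gamma^d(V_{\max}+\|v\|).$$

Call the applicable bound $\bar M$. By Pinsker's and Jensen's inequalities, the total variation distance between the two transcripts, averaged over $O$, is at most $\sqrt T\bar M/(2\tau)$.

Now define

$$S=\frac{\langle v_O,\hat v\rangle^2}{\|v\|^2\|\hat v\|^2}\in[0,1],$$

with $S=0$ if $\hat v=0$. Then $\|v_O-\hat v\|^2\ge(1-S)\|v\|^2$. In the null experiment, $\hat v$ is independent of $O$, so Lemma 4 gives $\mathbb ES\le\Lambda$. In the true experiment, therefore,

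$$\mathbb ES\le\Lambda+\frac{\sqrt T\,\bar M}{2\tau}.$$

Since $\sqrt\Lambda\max(1,\|v\|)\le e^{-n/40}$ for large $n$, both theorems follow. ∎
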